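# A short proof of the projection theorem for the inventory routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Archetti and Ljubić showed that the linear relaxation of the load-based formulation of the Inventory Routing Problem (IRP) projects exactly onto that of the formulation with fractional capacity cuts. Their proof builds an auxiliary circulation and applies Hoffman's theorem. We give a short proof that invokes no flow theorem and uses neither duality nor augmenting paths. Among the loads that oversupply no customer, we take one that minimizes the sum of the squared shortages. The customers left short, if any, violate a fractional capacity cut. The same argument gives the projection results for connectivity cuts and, when the vehicle capacity is a positive integer or is at least 2, for multi-star inequalities.

**Keywords:** Inventory routing; load-based formulation; fractional capacity cuts; polyhedral projection.

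## 1 Introduction

In the Inventory Routing Problem (IRP), a supplier decides when to replenish its customers, how much to deliver, and which routes to use. Vehicle capacity can be modelled compactly, by recording the load on each arc, or by exponentially many cuts. The main theorem of Archetti and Ljubić (2022, Theorem 1) states that the two linear programming (LP) relaxations admit the same routing and delivery decisions. The load variables go back to Gavish and Graves (1979) and were used for the IRP by Archetti et al. (2014). Projection results of this kind for capacitated vehicle routing are due to Gouveia (1995) and Letchford and Salazar-González (2006).

The difficult direction is to construct loads for a point that satisfies the cuts. Archetti and Ljubić redefine the bounds on the arcs entering the depot, apply the circulation theorem of Hoffman (1960), and distinguish two cases according to the side of the cut that contains the depot. One can instead quote the supply-demand theorem of Gale (1957), but either citation contains the whole difficulty. The textbook proofs of these theorems build a residual graph, augment along a path, and obtain the cut as a reachable set (see Ahuja et al. (1993) and Schrijver (2003)). Recently, Li and DeVos (2026) derived the integer version of Hoffman's theorem from the closure of jump systems under sums and an induction on the vertices.

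Our argument is closest to work that measures imbalance by a quadratic function. Fujishige (1980) showed that the level sets of a minimum-norm base are tight; see Frank and Murota (2018) for the base polyhedron of net inflows. Awerbuch and Leighton (1993) replaced augmenting paths by local balancing across single arcs, and Liu (n.d.) decides flow feasibility through locally stable pseudo-flows. McCormick (1997) studied least infeasible flows and their characterization by cuts. The quadratic objective and the idea of local balancing come from this line of work.

**Our contribution:** We prove the main theorem in full, from first principles. The simplification is to minimize only over loads that oversupply no customer, and to impose no condition at the depot. Every imbalance is then a shortage, so there is just one set to examine and one cut inequality to apply. The proof changes the load on a single arc. It needs no auxiliary network, residual graph, path, induction or case analysis of cuts. Its only outside ingredient is that a continuous function attains its minimum on a nonempty compact set. The statement we isolate as Lemma 1 is the single-source case of Gale's theorem, and we claim only this arrangement of its proof and its use for the IRP.

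Section 2 fixes the notation. Section 3 proves the main theorem and then deduces the results on multi-star inequalities (for a vehicle capacity that is a positive integer or at least 2) and on connectivity cuts. Section 4 covers disaggregated formulations, and Section 5 concludes. Theorem numbers of Archetti and Ljubić (2022) refer to their preprint of August 4, 2021.

## 2 Problem Definition

Let $G=(N,A)$ be a complete digraph without loops, where $N$ consists of the depot $0$ and the customer set $N'$. The periods are $T=\{1,\dots,H\}$. In each period, a set $K$ of $m\ge1$ vehicles of capacity $\mathcal Q>0$ is available. In period $t$ the depot produces $r_{0t}$ and customer $i$ consumes $r_{it}$. Vertex $i$ has initial inventory $I_{i0}$ and unit holding cost $h_i$, customer $i$ can store at most $U_i$, and arc $(i,j)$ costs $c_{ij}$. The IRP asks for routes and deliveries of least total cost that respect all capacities, avoid stockouts, and visit each customer at most once per period.

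For $S\subseteq N'$, put $S^c=N'\setminus S$. We write $\delta^-(S)$, $\delta^+(S)$ and $A(S)$ for the arcs entering, leaving and lying inside $S$. The first two sets include arcs incident with the depot. The arcs from $S_1$ to $S_2$ are denoted by $(S_1:S_2)$, and $y(B)=\sum_{e\in B}y_e$ for any vector $y$. Since arcs inside $S$ cancel, every $y\in\mathbb R^A$ satisfies

$$\sum_{i\in S}\big[y(\delta^-(i))-y(\delta^+(i))\big]=y(\delta^-(S))-y(\delta^+(S)). \tag{1}$$

The feasible region of the LP-relaxation of a formulation $F$ is $P_F$. Its projection onto the variables $(Z,Q,X)$ is $Proj_{(Z,Q,X)}(P_F)$.

## 3 Aggregated Formulations

In period $t$, the variable $X^t_{ij}$ records the use of arc $(i,j)$, $Z_i^t$ the visit to customer $i$, and $Z^t_0$ the number of vehicles. The variable $Q_i^t$ is the quantity delivered and $I_{it}$ is the inventory. All aggregated models extend a base model (A). Its LP-relaxation minimizes

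$$\sum_{t\in T}\Big(\sum_{i\in N}h_iI_{it}+\sum_{(i,j)\in A}c_{ij}X^t_{ij}\Big)$$

subject to the following constraints for all $t\in T$:

$$
\begin{aligned}
&I_{0t}=I_{0,t-1}+r_{0t}-Q^t(N')\ge0, &&&& \text{(2a)}\\
&I_{it}=I_{i,t-1}-r_{it}+Q_i^t\ge0,\qquad Q_i^t\le U_i-I_{i,t-1} && i\in N', && \text{(2b)}\\
&0\le Q_i^t\le C_i^tZ_i^t && i\in N', && \text{(2c)}\\
&X^t(\delta^-(i))=X^t(\delta^+(i))=Z_i^t && i\in N, && \text{(2d)}\\
&0\le X^t_{ij}\le1,\quad 0\le Z^t_l\le1,\quad 0\le Z_0^t\le m && (i,j)\in A,\ l\in N'. && \text{(2e)}
\end{aligned}
$$

Here $C_i^t=\min\{U_i,\mathcal Q,\sum_{\tau=t}^Hr_{i\tau}\}$. The inventories are determined by $Q$, so we omit them when writing points. The objective then depends only on $(Q,X)$, and equal projections give equal LP bounds.

### 3.1 Load-Based Formulation (LOAD)

The formulation LOAD adds to (A) a load $\ell^t_{ij}$ on each arc, subject to

$$
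\begin{aligned}
&\ell^t(\delta^-(i))-\ell^t(\delta^+(i))=Q_i^t && i\in N',\ t\in T, && \text{(3a)}\\
&0\le \ell^t_{ij}\le\mathcal QX^t_{ij} && (i,j)\in A,\ t\in T. && \text{(3b)}
\end{aligned}
$$

The usual equation at the depot, $\ell^t(\delta^-(0))-\ell^t(\delta^+(0))=-Q^t(N')$, follows from (3a) and (1) with $S=N'$. We therefore omit the depot equation from every flow system below.

### 3.2 Formulation with Fractional Capacity Cuts

The formulation A+FCC instead adds to (A) the cuts

$$\mathcal QX^t(\delta^-(S))\ge Q^t(S)\qquad S\subseteq N',\ t\in T. \tag{FCC}$$

We give the key argument for arbitrary capacities and demands, so that it can be reused.

**Lemma 1** *Let $u\in\mathbb R^A_{\ge0}$ and $b\in\mathbb R^{N'}_{\ge0}$. The system*

$$0\le y\le u,\qquad y(\delta^-(i))-y(\delta^+(i))=b_i\quad(i\in N') \tag{4}$$

*has a solution if and only if $u(\delta^-(S))\ge b(S)$ for every $S\subseteq N'$.*

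**Proof** For $y\in\mathbb R^A$, define the *shortage* of customer $i$ as $s_i=b_i-y(\delta^-(i))+y(\delta^+(i))$. By (1),

$$s(S)=b(S)-y(\delta^-(S))+y(\delta^+(S))\qquad S\subseteq N'. \tag{5}$$

- *Necessity.* If $y$ solves (4), then $s=0$, and (5) gives $b(S)\le y(\delta^-(S))\le u(\delta^-(S))$.

- *Sufficiency.* The vectors $y$ with $0\le y\le u$ and $s\ge0$ form a compact set containing $y=0$. Choose one that minimizes $\sum_{i\in N'}s_i^2$, and let $S=\{i\in N': s_i>0\}$.

  We claim that $y=u$ on $\delta^-(S)$ and $y=0$ on $\delta^+(S)$. Suppose that some arc violates this, and let $j$ be its end in $S$. Raise $y$ on this arc by $\varepsilon$ if it enters $S$, and lower it by $\varepsilon$ if it leaves $S$, where $0<\varepsilon<s_j$ is small enough to keep $0\le y\le u$. The shortage at $j$ becomes $s_j-\varepsilon$. If the other end is a customer, its shortage goes from $0$ to $\varepsilon$. No other shortage changes. Thus $s\ge0$ still holds, and the sum of squares decreases because $(s_j-\varepsilon)^2+\varepsilon^2<s_j^2$. This contradiction proves the claim.

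  Now (5) reads $s(S)=b(S)-u(\delta^-(S))\le0$. Every term of $s(S)$ is positive, so $S$ is empty. Hence $s=0$, and $y$ solves (4). ■

The main theorem is the case in which the capacities come from $X$ and the demands from $Q$.

**Theorem 1** (Archetti and Ljubić (2022), Theorem 1) *For every IRP instance,*

$$Proj_{(Z,Q,X)}(P_{LOAD})=P_{A+FCC}.$$

**Proof** Fix $(Z,Q,X)\in P_A$. Constraints (3) separate by period. For period $t$ they are system (4) with $u=\mathcal QX^t\ge0$ and $b=Q^t\ge0$. By Lemma 1, they have a solution exactly when (FCC) holds for $t$. ■

### 3.3 Strengthened Load-Based Formulation and Multi-Star Inequalities

For integer data, Archetti and Ljubić (2022) strengthen both models by requiring that each visit deliver at least one unit:

$$Z_i^t\le Q_i^t\qquad i\in N',\ t\in T. \tag{6}$$

The formulation SLOAD consists of (A), (3a), (6) and, for all $t\in T$ and distinct $i,j\in N'$,

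$$X^t_{ij}\le\ell^t_{ij}\le(\mathcal Q-1)X^t_{ij},\qquad X^t_{0j}\le\ell^t_{0j}\le\mathcal QX^t_{0j},\qquad \ell^t_{j0}=0. \tag{7}$$

The formulation A+MS consists of (A), (6) and the multi-star inequalities

$$\mathcal QX^t(\delta^-(S))\ge Q^t(S)+X^t(S^c:S)+X^t(S:S^c)\qquad S\subseteq N',\ t\in T. \tag{MS}$$

Subtracting the lower bounds in (7) reduces the comparison of these models to Lemma 1.

**Theorem 2** (Archetti and Ljubić (2022), Theorems 2 and 3, Corollary 2) *If $\mathcal Q=1$ or $\mathcal Q\ge2$, and in particular if $\mathcal Q$ is a positive integer, then*

$$Proj_{(Z,Q,X)}(P_{SLOAD})=P_{A+MS}.$$

**Proof** Take a point $(Z,Q,X)$ on either side of the equality. Fix a period and drop its index. For distinct $i,j\in N'$, set

$$u_{ij}=(\mathcal Q-2)X_{ij},\qquad u_{0j}=(\mathcal Q-1)X_{0j},\qquad u_{j0}=0,\qquad b_i=Q_i-X_{i0}.$$

By (2d) and (6), $b_i\ge Q_i-Z_i\ge0$. If $\mathcal Q\ge2$, then clearly $u\ge0$. If $\mathcal Q=1$, both models force $X_{ij}=0$ between customers: SLOAD by (7), and A+MS by (2d), (6) and (MS) with $S=\{i\}$. So $u\ge0$ in this case too.

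Let $a$ be the vector of lower bounds in (7). It equals $0$ on the arcs entering the depot and $X$ on all other arcs. By (2d), $a(\delta^-(i))-a(\delta^+(i))=X_{i0}$ for $i\in N'$. Hence $\ell$ satisfies (3a) and (7) if and only if $y=\ell-a$ solves (4).

By (1) and (2d), $X(\delta^-(S))=X(\delta^+(S))=X(S:0)+X(S:S^c)$. Therefore

$$
\begin{aligned}
u(\delta^-(S))-b(S)&=(\mathcal Q-1)X(\delta^-(S))-X(S^c:S)-Q(S)+X(S:0)\\
&=\mathcal QX(\delta^-(S))-Q(S)-X(S^c:S)-X(S:S^c).
\end{aligned}
$$

The cut condition of Lemma 1 is thus (MS), which gives both inclusions. ■

### 3.4 Connectivity Cuts

The generalized subtour elimination constraints are

$$X^t(A(S))\le Z^t(S\setminus\{l\})\qquad S\subseteq N',\ l\in S,\ t\in T. \tag{GSEC}$$

Their compact counterpart, MCF, sends $Z_l^t$ units from the depot to $l$, for each $l\in N'$ and $t\in T$:

$$0\le f^{tl}\le X^t,\qquad f^{tl}(\delta^-(i))-f^{tl}(\delta^+(i))=\begin{cases}Z_l^t& i=l,\\ 0& i\in N'\setminus\{l\}.\end{cases} \tag{8}$$

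The suffixes +GSEC and +MCF indicate that the corresponding constraints are added to a model.

**Theorem 3** (Archetti and Ljubić (2022), Theorem 4) *For every IRP instance,*

$$Proj_{(Z,Q,X)}(P_{LOAD+MCF})=P_{A+FCC+GSEC}.$$

**Proof** Fix $(Z,Q,X)\in P_A$. For given $t$ and $l$, (8) is system (4) with $u=X^t$, $b_l=Z^t_l$ and $b_i=0$ for $i\neq l$. By Lemma 1, it is solvable exactly when $X^t(\delta^-(S))\ge Z_l^t$ for all $S\subseteq N'$ containing $l$. These inequalities are (GSEC), since (2d) gives $Z^t(S)=X^t(A(S))+X^t(\delta^-(S))$. The vectors $f^{tl}$ and $\ell$ can be chosen independently, so Theorem 1 completes the proof. ■

If $\mathcal Q=1$ or $\mathcal Q\ge2$, using Theorem 2 in the last step shows that SLOAD+MCF projects onto A+MS+GSEC.

## 4 Disaggregated Formulations

For completeness we include the remaining equivalence of Archetti and Ljubić (2022). The averaging proof is theirs, and we claim no simplification of it.

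The formulation D+FCC+GSEC has variables $(z^k,q^k,x^k)$ for each vehicle $k\in K$. In its LP-relaxation, $0\le z^k,x^k\le1$, and each triple satisfies (2c), (2d), (FCC), (GSEC) and

$$q^{kt}(N')\le\mathcal Qz_0^{kt}\qquad t\in T. \tag{9}$$

The sum $(Z,Q,X)=\sum_{k\in K}(z^k,q^k,x^k)$ determines the objective value. It must satisfy (2a), (2b) and $Z_i^t\le1$ for $i\in N'$, $t\in T$.

**Theorem 4** (Archetti and Ljubić (2022), Theorem 5) *Summation over the vehicles maps $P_{D+FCC+GSEC}$ onto $P_{A+FCC+GSEC}$.*

**Proof** Constraints (2c), (2d), (FCC) and (GSEC) are linear and homogeneous, so they are preserved by sums and by positive scaling.

- Given a disaggregated point, only (2e) remains to be checked for its sum. We have $Z_0^t\le m$ because each $z_0^{kt}\le1$. Every arc has a customer $l$ as an end, so (2d) bounds its $X^t$-value by $Z_l^t\le1$.

- Given an aggregated point, assign $(Z,Q,X)/m$ to each vehicle. The variable bounds follow from (2e). Constraint (9) is (FCC) for $S=N'$, because $x^{kt}(\delta^-(N'))=x^{kt}(\delta^+(0))=z_0^{kt}$. ■

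## 5 Conclusions

The equivalence between the load-based formulation and fractional capacity cuts follows from one observation: splitting a positive shortage into two positive parts lowers the sum of squares. With other capacities and demands, the same observation handles connectivity cuts and, for $\mathcal Q=1$ or $\mathcal Q\ge2$, multi-star inequalities. The argument relies on loads being divisible. It does not give the integrality statement that accompanies the classical flow theorems, which is not needed to compare LP-relaxations.

## References

Ahuja, R. K., Magnanti, T. L., and Orlin, J. B. (1993). *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Archetti, C., Bianchessi, N., Irnich, S., and Speranza, M. G. (2014). Formulations for an inventory routing problem. *International Transactions in Operational Research*, 21(3):353–374.

Archetti, C. and Ljubić, I. (2022). Comparison of formulations for the inventory routing problem. *European Journal of Operational Research*, 303(3):997–1008.

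Awerbuch, B. and Leighton, T. (1993). A simple local-control approximation algorithm for multicommodity flow. In *Proceedings of the 34th IEEE Symposium on Foundations of Computer Science*, pages 459–468.

Frank, A. and Murota, K. (2018). Discrete decreasing minimization, Part I: Base-polyhedra with applications in network optimization. arXiv:1808.07600.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, 7(2):1073–1082.

Gavish, B. and Graves, S. (1979). The traveling salesman problem and related problems. Working paper, Graduate School of Management, University of Rochester.

Gouveia, L. (1995). A result on projection for the vehicle routing problem. *European Journal of Operational Research*, 85(3):610–624.

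Hoffman, A. J. (1960). Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. In *Combinatorial Analysis*, pages 113–127. American Mathematical Society.

Letchford, A. N. and Salazar-González, J.-J. (2006). Projection results for vehicle routing. *Mathematical Programming*, 105:251–274.

Li, Y. and DeVos, M. (2026). A zero-sum jump system on a digraph. arXiv:2612.12881.

Liu, P. (n.d.). Water finds its level: A localized method for multicommodity flow problem. Preprint, Optimization Online.

McCormick, S. T. (1997). How to compute least infeasible flows. *Mathematical Programming*, 78:179–194.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.
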